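# Staleness Tolerance and Convex Potentials in Asynchronous Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAsync mixes stale local models into a global model. We ask on which non-convex problems it converges however large the staleness is. For deterministic, continuous, open local maps on a compact convex trapping region, we prove that it converges under every schedule and from all initial models if and only if the maps contract a common convex function. This holds for hinge weights, polynomial weights with exponent at most one, and small constant weights. We then construct convex potentials for two non-convex families. The first consists of sufficiently smooth Polyak–Łojasiewicz objectives with exact gradients. The second consists of over-parameterized least-squares problems with local SGD on non-IID data. In both, FedAsync converges to a global optimum if the initial loss is small, the concurrency is bounded, and the mixing weights stay away from zero and one. The learning rate and the allowed initial loss depend on neither the staleness nor the concurrency. A planar example shows that the Polyak–Łojasiewicz condition alone is not enough.

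## 1 Introduction

In federated learning, devices with different data and speeds train one model. FedAsync, proposed by Xie, Koyejo and Gupta [1], avoids waiting for slow devices by averaging each returned model into the global model on arrival. Its authors aimed at global convergence and staleness tolerance for a restricted family of non-convex problems. Their bound, however, concerns the gradient norm and has a residual term that grows with the staleness. It does not identify the problems on which staleness is tolerated.

Later non-convex analyses control staleness through the algorithm. They shrink the step with the delay or the number of workers, or discard old updates [2, 3, 4, 5, 6]. Parameters independent of the delay are known for convex problems, and more generally when the local maps do not increase the distance to a solution [7, 8]. Such arguments do not cover the curved solution sets of over-parameterized models, for which serial and synchronous training are well studied [9, 10, 11].

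For *coordinate* updates, convergence under arbitrary delays has a classical theory. Chazan and Miranker [12] characterized the linear case. Bertsekas [13] gave a sufficient condition in terms of nested boxes, and Üresin and Dubois [14] proved a converse on finite domains. Convex Lyapunov functions are also known to certify the stability of difference inclusions [15]. We develop an exact criterion for stale *model averaging*, and use its convex potentials to analyze non-convex training.

The contributions are as follows:

- For deterministic open local maps on a compact convex trapping region, and a broad class of staleness weights, we prove that convergence under all schedules is equivalent to the existence of a convex potential (Theorem 1).
- For Polyak–Łojasiewicz (PL) objectives with a weakly convex square root, exact gradients and small initial loss, we prove rates that need no tuning to the staleness (Theorem 2).
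- For over-parameterized least squares with local SGD on non-IID data, we prove exact convergence under unbounded delays and bounded concurrency, from a basin independent of the schedule. The basin we obtain shrinks rapidly with the number of data blocks (Theorem 3).
- We give a smooth PL objective with one stationary point on which FedAsync is trapped (Theorem 4). With exact gradients, a distance-triggered reset removes such traps and fires only boundedly often (Theorem 5).

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $n$, $d$ | Number of devices, dimension of the model |
| $x_t$ | Global model after epoch $t$ |
| $\tau_t$, $t-\tau_t$ | Time stamp and staleness of the result received in epoch $t$ |
| $K$, $M$ | Bounds on staleness and concurrency, when assumed |
| $\gamma$, $\rho$, $H$ | Learning rate, regularization weight, number of local iterations |
| $\alpha_t$, $s(\cdot)$ | Mixing weight, staleness function |
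| $L$, $\nu$ | Smoothness and PL constants |
| $\lVert\cdot\rVert$ | Euclidean norm, or the induced operator norm |

## 2 Problem formulation

The goal is to minimize $F(x)=\frac1n\sum_{i}\mathbb E_{z\sim\mathcal D^i}f(x;z)$ over $\mathbb R^d$. In epoch $t\ge1$ the server receives a model $x_{new}$, trained on some device from $x_{\tau_t}$ with $\tau_t<t$, and sets

$$x_t=(1-\alpha_t)x_{t-1}+\alpha_t x_{new}. \tag{1}$$

The worker starts from $y_0=x_{\tau_t}$ and returns $x_{new}=y_H$, where $H\ge1$ may vary between tasks and

$$y_h=y_{h-1}-\gamma\big(\nabla f(y_{h-1};z_h)+\rho(y_{h-1}-y_0)\big). \tag{2}$$

A *schedule* lists the device and time stamp of each epoch. The same pair may occur repeatedly, as when several workers with the same data read the same model. The *concurrency* is at most $M$ if, for every $t$, at most $M$ epochs $t'>t$ have $\tau_{t'}\le t$. Staleness at most $K$ implies concurrency at most $K$. Bounded concurrency allows unbounded staleness and implies $\tau_t\to\infty$.

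## 3 Methodology

The usual potential for a descent method is $F$ itself, but the averaging in (1) can increase $F$. We look instead for a convex function $V$ that local training decreases. Such a function satisfies

$$V(x_t)\le(1-\alpha_t)V(x_{t-1})+\alpha_tV(x_{new}) \tag{3}$$

however far apart the two models are.

**Remark 1.** The regularizer in (2) is itself a form of averaging. Put $\lambda=1-\gamma\rho$, $\eta=\gamma/\lambda$ and $U=I-\eta\nabla f(\cdot\,;z_h)$. Then

$$y_h=\lambda\,Uy_{h-1}+(1-\lambda)y_0. \tag{4}$$

A minibatch step is also an average of single-sample steps. Hence a convex potential for elementary steps handles local iterations, minibatches and staleness together. The condition $\gamma\le1/(L+\rho)$ gives $\lambda>0$ and $\eta\le1/L$.

**Remark 2.** Only Theorem 5 changes the algorithm, through the following *reset rule*. The server stores an anchor, initially $x_0$. If $x_{new}$ is farther than $R$ from the anchor, the server sets $x_t=x_{new}$, makes it the anchor, and cancels the outstanding tasks. Otherwise it applies (1).

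## 4 Convergence analysis

We start with the definitions. All proofs are in the appendix.

**Definition 1.** A function is *$L$-smooth* if its gradient is $L$-Lipschitz. A function $g$ is *$\beta$-weakly convex* if $g+\frac\beta2\|\cdot\|^2$ is convex. A function $F\ge0$ is *$\nu$-PL* if $\|\nabla F\|^2\ge2\nu F$.

**Definition 2.** Let $\alpha\in(0,1)$ and let $s$ be non-increasing with values in $(0,1]$. The weights $\alpha_t=\alpha s(t-\tau_t)$ are *admissible* if

$$\sum_j s(j)=\infty\qquad\text{and}\qquad \alpha\lim_j s(j)<\frac1{d+1}.$$

They are *mild* if in addition $j\,s(j)\to\infty$.

The hinge weights of [1] are admissible for every $\alpha$. So are the polynomial weights $s(j)=(j+1)^{-a}$ with $0<a\le1$, which are mild for $a<1$. Constant weights are mild for $\alpha<1/(d+1)$. A summable $s$ stalls even on $F(x)=x^2/2$, under the schedule $\tau_t=\lfloor t/2\rfloor$.

### 4.1 The exact criterion

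Suppose that device $i$ returns $T_i(x_{\tau_t})$, where $T_i:\mathbb R^d\to\mathbb R^d$ is continuous and open. For $L$-smooth local objectives, examples are $H$ full gradient steps with $\gamma<1/L$ and $\rho=0$, and the exact solution of the regularized local problem with $\rho>L$. Both are homeomorphisms.

**Theorem 1.** *Let $X\neq\emptyset$ be compact and convex, with $T_i(X)\subset\operatorname{int}X$ for all $i$. Let $S\ne\emptyset$ be closed, and fix admissible weights. Runs may start from any finite list $x_{-m},\dots,x_0$ of models in $X$. The following are equivalent.*

1. *Every run with $\tau_t\to\infty$ satisfies $\operatorname{dist}(x_t,S)\to0$.*
2. *There is a continuous convex $V:X\to[0,\infty)$ such that $\{V=0\}\subseteq S$ and $V(T_ix)\le\frac12V(x)$ for all $i$ and all $x\in X$.*

*For mild weights, they are also equivalent to the following.*

3. *For every $\varepsilon>0$ there is an integer $k$ such that, for every $K$, every run with staleness at most $K$ satisfies $\operatorname{dist}(x_t,S)\le\varepsilon$ for all $t\ge kK$.*

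The set $S$ may consist of the global minimizers, the stationary points, or the models of a given accuracy. The devices may have different data.

Statement 2 does not mention the weights. Thus **all admissible weighting strategies tolerate arbitrary staleness on exactly the same problems.** The factor $\frac12$ is a normalization of $V$ and does not specify a rate for the distance.

The zero set of $V$ is convex and contains every fixed point of a local map in $X$. So a curved set of minimizers cannot attract all runs in this unrestricted sense. The next theorems show what convex potentials still give for such problems.

### 4.2 Non-convex problems with convex potentials

From now on every run starts from a single model $x_0$. In Theorems 2, 3 and 5, the weights are any numbers $\alpha_t\in[\underline\alpha,\alpha]\subset(0,1)$, possibly chosen adaptively. When the staleness is at most $K$, we write

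$$K'=K+1/\underline\alpha .$$

For constant weights, hinge weights and polynomial weights with $a\le1$, we have $K'=O(K)$.

**Lemma 1.** *(a) If $F=\frac12\|e\|^2$ and the Jacobian of $e$ is $\beta$-Lipschitz on a convex set, then $\sqrt F$ is $\beta$-weakly convex there.*

*(b) If $F\ge0$ is $C^4$ on $\mathbb R^d$ and its fourth derivatives in unit directions are at most $L_4>0$, then $\sqrt F$ is $\sqrt{L_4/6}$-weakly convex.*

Part (a) is standard [16]. Part (b) is an elementary relative of the Fefferman–Phong sum-of-squares decomposition [17].

**Theorem 2.** *Suppose that every worker uses the exact gradient of $F\ge0$, with $\gamma\le1/(L+\rho)$. Let $\Delta=F(x_0)$ and $r=\sqrt{8\Delta/\nu}$. On the ball of radius $6r$ around $x_0$, let $F$ be $L$-smooth and $\nu$-PL, and let $\sqrt F$ be $\beta$-weakly convex. Assume*

$$\chi:=100\,\beta\sqrt\Delta/\nu\le1 .$$

*Then $\|x_t-x_0\|\le5r$ under every schedule. If the staleness is at most $K$, then*

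$$\sqrt{F(x_T)}\le\Big(e^{-\gamma\nu T/(4K')}+\chi\Big)\sqrt\Delta, \tag{5}$$

$$\min_{0\le t<T}F(x_t)\le\Big(\frac{4K'}{\gamma\nu T}\Big)^2\Delta . \tag{6}$$

*If the concurrency is bounded, then $x_t$ converges to a global minimizer, even when the staleness is unbounded.*

For least squares, $\chi\le1$ is up to a constant the usual condition that keeps serial gradient descent where the Jacobian is well conditioned [9, 10]. Staleness therefore costs only a constant factor in this condition, and otherwise only rescales time in (5) and (6).

We now turn to non-IID data. Split the data into $N$ *blocks*, each stored on one device. A block may be one sample, a fixed batch, or a whole local dataset. Block $j$ has a residual vector $e_j(x)$ and loss $\frac12\|e_j(x)\|^2$. Each local iteration averages the gradients of an arbitrary nonempty set of the device's blocks. Let $J$ be the Jacobian of $e=(e_1,\dots,e_N)$.

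**Theorem 3.** *Let $J(x_0)J(x_0)^\top\succeq\nu I$ with $\nu>0$, and let $\gamma\le1/(L+\rho)$. Put*

$$C=\big(9/(\gamma\nu)\big)^{3N^2},\qquad r=2C\|e(x_0)\|/\sqrt L .$$

*On the ball of radius $6r$ around $x_0$, let $\|J\|^2\le L$ and let $J$ be $\beta$-Lipschitz. Assume*

$$50\,C^2\beta\,\|e(x_0)\|\le L. \tag{7}$$

*Then $\|x_t-x_0\|\le5r$ under every schedule and every choice of minibatches.*

*If the concurrency and $H$ are bounded, and every block is used infinitely often, then $x_t$ converges to a model with zero loss on every device.*

*If moreover the staleness is at most $K$ and every block is used in every $K$ consecutive epochs, then the convergence is linear, at a rate that may depend on $K$.*

No similarity between devices is assumed, and delays may depend on the data. For $C^2$ residuals and suitable $L$ and $\nu$, condition (7) holds near every interpolating model with a surjective Jacobian. It also holds for wide enough networks in regimes where $\beta\to0$ on fixed balls while the other quantities stay controlled [10]. Neither the neighborhood nor the width depends on the schedule.

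### 4.3 Large initial loss

**Theorem 4.** *There is a $C^\infty$ function $F\ge0$ on $\mathbb R^2$ with the following properties. It is PL, it is $L$-smooth for some $L$, it has bounded fourth derivatives, and its only stationary point is its zero. Let $x_0=0$ and $H=1$, with exact gradients. For every $\gamma\in(0,1/L]$ and all admissible weights, some schedule with $\tau_t\to\infty$ gives $F(x_t)\ge\frac12$ for all large $t$. For mild weights, this schedule can be chosen with bounded staleness.*

This example meets every assumption of Theorem 2 except $\chi\le1$. That threshold is therefore optimal up to an absolute constant. The same quantity bounds the number of resets.

**Theorem 5.** *Suppose that $F\ge0$ is $L$-smooth and $\nu$-PL, and that $\sqrt F$ is $\beta$-weakly convex with $\beta>0$, on all of $\mathbb R^d$. Use exact gradients, $\rho=0$, $\gamma\le1/L$, and the reset rule with $R=\sqrt{\nu/32}/\beta$. From any $x_0$ and under any schedule, at most $\chi=100\beta\sqrt{F(x_0)}/\nu$ resets occur. If the staleness is at most $K$, then (6) holds with time counted from the last reset. If the concurrency is bounded, then $x_t$ converges to a global minimizer.*

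## 5 Discussion

The results concern worst-case schedules. The schedules in Theorems 1 and 4 deliver the same stale result many times, so they do not rule out convergence with few workers or with random delays. For constant weights, necessity in Theorem 1 is proved only for $\alpha<1/(d+1)$. Sufficiency holds for every $\alpha$.

Theorem 2 has explicit, moderate constants but uses gradients of the common objective. Theorem 3 covers local SGD on non-IID data but requires interpolation. Its constant is polynomial in $1/(\gamma\nu)$ only when the number of blocks is fixed. None of the theorems treats gradient noise that persists at the optimum.

## 6 Conclusion

In the setting of Theorem 1, FedAsync tolerates arbitrary staleness exactly when local training contracts a convex potential. Convex potentials also exist near the minimizers of smooth PL problems and regular over-parameterized problems, where they give basins independent of the schedule. We leave open whether the constant in Theorem 3 can be made polynomial in $N$, and whether every isolated minimum of an analytic objective has a convex potential.

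# Appendix

## A Proofs

### A.1 Three lemmas on the server update

Write $\mathcal R(P)=\bigcup_iT_i(P)$. An *$\varepsilon$-copy* of a finite set is obtained by moving each point by at most $\varepsilon$.

Let $P_0,P_1,\dots$ be finite sets with $P_{k+1}\subset\operatorname{int}\operatorname{conv}\mathcal R(P_k)$. By continuity, every sufficiently small $\varepsilon_k>0$ has the property that $P_{k+1}\subseteq\operatorname{conv}\mathcal R(P')$ for all $\varepsilon_k$-copies $P'$ of $P_k$. Fix such numbers. The greedy step in the next lemma is the one used to realize payoffs in discounted repeated games [18].

**Lemma 2 (Steering).** *Let the weights be admissible.*

*(a) Given finitely many results computed from past models, the server can be brought arbitrarily close to any point of their convex hull using only these results.*

*(b) A finite run containing an $\varepsilon_0$-copy of $P_0$ can be continued in stages $k=1,2,\dots$. Stage $k$ uses only results computed from the copy of $P_{k-1}$. It visits an $\varepsilon_k$-copy of $P_k$ and ends at the copy of any prescribed point.*

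*(c) Suppose that the weights are mild and that the models and results involved lie in a set of diameter $D$. Then stage $k$ can have any length $\ell\ge\ell_k$, provided the copy of $P_{k-1}$ lies among the preceding $\ell$ models. Here $\ell_k$ depends only on $|P_k|$, $\varepsilon_k$, $D$ and the weights.*

*Proof.* By Carathéodory's theorem, the target is $y=\sum_lc_lw_l$, a convex combination of at most $d+1$ results. Let the present epoch be $t_0$, and let their time stamps lie in $[t_0-b,t_0]$. Fix $j_0$ with $\alpha s(j_0)\le1/(d+1)$, and fix $m>j_0$.

We choose the arrivals backwards from $t=t_0+m$ to $t=t_0+j_0+1$, starting with $c^{(t_0+m)}=c$. In epoch $t$, deliver a result $w_l$ with $c^{(t)}_l\ge1/(d+1)$. Its weight $\alpha_t$ is at most $1/(d+1)$, so

$$c^{(t-1)}=\big(c^{(t)}-\alpha_t\mathbf 1_l\big)/(1-\alpha_t)$$

is again a probability vector. By (1),

$$x_t-\sum_lc^{(t)}_lw_l=(1-\alpha_t)\Big(x_{t-1}-\sum_lc^{(t-1)}_lw_l\Big).$$

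Choose the first $j_0$ arrivals arbitrarily among the $w_l$. If $D$ bounds the diameter of $\{x_{t_0},w_1,w_2,\dots\}$, then

$$\|x_{t_0+m}-y\|\le D\exp\Big(-\alpha\sum_{j=j_0+1}^m s(b+j)\Big).$$

This tends to zero as $m\to\infty$, which proves (a). Applying (a) to each point of $P_k$ in turn gives (b).

In (c), every staleness is at most $2\ell$, and each point is allotted at least $\lfloor\ell/|P_k|\rfloor$ epochs. The sum in the exponent is then at least $(\lfloor\ell/|P_k|\rfloor-j_0)\,s(2\ell)$, which tends to infinity with $\ell$. ∎

**Lemma 3 (Rates).** *Let the staleness be at most $K$, let $\alpha_t\ge\underline\alpha$, and let $0\le v_t\le v$ for $t\le0$.*

*(a) If $v_t\le(1-\alpha_t)v_{t-1}+\alpha_t(1-\theta)v_{\tau_t}$ with $\theta\in[0,1]$, then $v_t\le(1-\theta/K')^t\,v$.*

*(b) If $v_t\le(1-\alpha_t)v_{t-1}+\alpha_t(v_{\tau_t}-c)$ with $c\ge0$, then $v_t\le v-ct/K'$.*

*Proof.* Both bounds hold for $t\le0$, and we induct using $\tau_t\ge t-K$. In (a), put $u=\theta/K'$. The inductive step reduces to

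$$1-\theta\le(1-u/\alpha_t)(1-u)^{K-1}.$$

This holds because the right side is at least $1-uK'$. In (b), the step reduces to $\alpha_t(K'-K)\ge1-\alpha_t$, which also holds. ∎

The third lemma is an agreement argument in the style of [19]. Fix the realized schedule and weights, with all $\tau_t\ge0$. Consider the walk that moves from $t$ to $\tau_t$ with probability $\alpha_t$, and to $t-1$ otherwise. Let $\pi(T,t)$ be the probability that the walk from $T$ visits $t$.

**Lemma 4 (Agreement).** *Suppose that $u_t=(1-\alpha_t)u_{t-1}+\alpha_tu_{\tau_t}+\xi_t$. For $T\ge t_0\ge0$,*

$$u_T=\mathbb E\,u_Y+\sum_{t=t_0+1}^T\pi(T,t)\,\xi_t, \tag{8}$$

*where $Y$ is the first position of the walk from $T$ that is at most $t_0$.*

*If the concurrency is at most $M$ and $\alpha_t\le\alpha<1$, then $\pi(T,t)\ge\pi_0:=(1-\alpha)^M$ for all $t\le T$. In that case $u_t$ converges whenever $\sum_t\|\xi_t\|<\infty$.*

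*Proof.* Equation (8) follows by induction on $T$. At most $M$ epochs offer a jump over $t$. Attach an independent coin to each epoch. With probability at least $\pi_0$, all these jumps are declined, and the walk visits $t$.

Fix $t$ and put $p_T=\pi(T,t)$. For $T\ge j>t$, stopping the walk when it first reaches a position at most $j$ gives

$$p_T\le\pi_0p_j+(1-\pi_0)\sup_{i\ge m_j}p_i,\qquad m_j=\min_{t'>j}\tau_{t'}.$$

Here $m_j\le j$ and $m_j\to\infty$. Hence $\limsup p\le\pi_0\liminf p+(1-\pi_0)\limsup p$, so $p_T$ converges. Dominated convergence in (8), with $t_0=0$, completes the proof. ∎

### A.2 Proof of Theorem 1

Define compact convex sets

$$C_0=X,\qquad C_{k+1}=\operatorname{conv}\mathcal R(C_k),\qquad A=\bigcap_kC_k .$$

We have $C_1\subset\operatorname{int}C_0$. Since the maps are open, induction gives $C_{k+1}\subset\operatorname{int}C_k$. In particular, $A$ is nonempty.

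Clearly $\operatorname{conv}\mathcal R(A)\subseteq A$. Conversely, for every $k$, a point of $A$ is a convex combination of $d+1$ points of $\mathcal R(C_k)$. Passing to a subsequence along which the devices are fixed and the points and coefficients converge gives

$$A=\operatorname{conv}\mathcal R(A). \tag{9}$$

**Step 1: either of statements 1 and 3 implies $A\subseteq S$.** Fix $y\in A$. If an open set $O$ contains $A$, then $\operatorname{conv}\mathcal R(O)$ is open and contains $A$, by (9). By compactness there is a finite $P\subset O$, which we take to contain $y$, with $A\subset\operatorname{int}\operatorname{conv}\mathcal R(P)$.

Apply this first to $O=\operatorname{int}X$, obtaining $P_0$. Then apply it repeatedly to $O=\operatorname{int}\operatorname{conv}\mathcal R(P_k)$, obtaining $P_{k+1}$. Use $P_0$ as the initial list of models.

Lemma 2(b), with $\varepsilon_k\to0$, gives a run with $\tau_t\to\infty$ that has $y$ as a limit point. So statement 1 implies $y\in S$.

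Now assume statement 3, fix $\varepsilon$, and let $k$ be the corresponding integer. By Lemma 2(c), we can run $2k$ stages of one large length $\ell$ and end within $\varepsilon$ of $y$. The staleness is at most $K=2\ell$, and the final epoch is $kK$. Hence $\operatorname{dist}(y,S)\le2\varepsilon$, and again $y\in S$.

**Step 2: $A\subseteq S$ implies statement 2.** Let $D=\operatorname{diam}X$ and $g_k=\operatorname{dist}(\cdot,C_k)$. For $k\ge1$, choose $\delta_k\in(0,D]$ such that $g_k\ge\delta_k$ outside $C_{k-1}$. By uniform continuity, choose $\zeta_k>0$ such that, on $X$,

$$g_k(x)\le\zeta_k\quad\Longrightarrow\quad g_{k+1}(T_ix)\le\delta_{k+1}/2\ \text{ for all } i.$$

Define

$$a_1=1,\qquad a_{k+1}=a_k\frac{\min(\delta_k,\zeta_k)}{2D},\qquad V=\sup_{k\ge1}a_kg_k .$$

The function $V$ is convex and $1$-Lipschitz, and vanishes exactly on $A$. On $A$, the required inequality follows from (9).

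Otherwise $x\in C_{k-1}\setminus C_k$ for some $k\ge1$, and $V(x)\ge a_{k+1}\delta_{k+1}$. We bound the terms $a_jg_j(T_ix)$ separately.

- For $j\le k$, the term vanishes, since $T_ix\in C_k$.
- For $j\ge k+2$, it is at most $a_{k+2}D\le a_{k+1}\delta_{k+1}/2\le V(x)/2$.
- For $j=k+1$ and $g_k(x)\le\zeta_k$, it is at most $a_{k+1}\delta_{k+1}/2\le V(x)/2$.
- For $j=k+1$ and $g_k(x)>\zeta_k$, it is at most $a_{k+1}D\le a_k\zeta_k/2\le V(x)/2$.

**Step 3: statement 2 implies the others.** Every run stays in $X$. By (3), $v_t=V(x_t)$ satisfies

$$v_t\le(1-\alpha_t)v_{t-1}+\tfrac12\alpha_tv_{\tau_t}.$$

Let $\bar v=\limsup v_t$ and $c>\bar v/2$. If $\tau_t\to\infty$, then $v_t-c\le(1-\alpha_t)(v_{t-1}-c)$ for large $t$. Since $\alpha_t\ge\alpha s(t+m)$, we have $\sum\alpha_t=\infty$, and so $\bar v\le c$. Thus $\bar v=0$, and compactness gives statement 1.

For mild weights, $K'=K+1/(\alpha s(K))=O(K)$. Lemma 3(a) gives $v_t\le e^{-t/(2K')}\max_XV$, and compactness gives statement 3. ∎

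### A.3 Constructing potentials

**Proof of Lemma 1.** For (a), $\|e\|$ is the supremum of $\langle u,e\rangle$ over unit vectors $u$. Each of these functions is $\beta$-weakly convex, and suprema preserve this property.

For (b), let $g$ be the restriction of $F+\varepsilon$, with $\varepsilon>0$, to a unit-speed line. Taylor's theorem gives

$$0<g(u)\le q(u):=\sum_{j=0}^3\frac{g^{(j)}(0)}{j!}u^j+\frac{L_4}{24}u^4 .$$

The roots of $q$ come in conjugate pairs. So $q=|p|^2$ for a complex quadratic $p$ with $|p''|=\sqrt{L_4/6}$. By the argument for (a), $|p|$ is $\sqrt{L_4/6}$-weakly convex.

The functions $\sqrt g$ and $|p|$ have the same second derivative at zero. Hence $(\sqrt g)''(0)\ge-\sqrt{L_4/6}$. The line and its base point were arbitrary, so letting $\varepsilon\to0$ proves the claim. ∎

It is classical that the decrease of $\sqrt F$ bounds the length of a gradient trajectory under the PL condition [20]. The next lemma turns any weakly convex length bound into a convex potential. Local iterations have the form (4), where $U$ is an average of maps from a family of *elementary steps*.

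**Lemma 5.** *Let $B$ be the closed ball of radius $6r>0$ around $x_0$. Let $\phi\ge0$ be continuous and $\frac2{25r}$-weakly convex on $B$, with $\phi(x_0)\le r$. Suppose that whenever $\|x-x_0\|\le5r$ and $\phi(x)\le r$, every elementary step satisfies*

$$Ux\in B,\qquad\|Ux-x\|\le\phi(x)-\phi(Ux). \tag{10}$$

*Put*

$$V(x)=\phi(x)+\frac{\|x-x_0\|^2}{25r},\qquad X=\{x\in B:V(x)\le r\}.$$

*Then all global and local models lie in $X$, and hence within $5r$ of $x_0$.*

*In a local run, let $l_h$ be the average length of the elementary steps in iteration $h$, and let $w_h=V(y_0)-V(y_h)$. Then*

$$\|y_h-y_0\|\le\sum_{j\le h}\lambda^{h-j+1}l_j\le2w_h. \tag{11}$$

*If the concurrency is bounded, then the decreases $V(x_{\tau_t})-V(x_{new})$ are summable over $t$, and $x_t$ converges.*

*Proof.* Both $V$ and $X$ are convex, and $x_0\in X$. For $x\in X$ and an elementary step $U$,

$$\|Ux-x_0\|^2-\|x-x_0\|^2\le11r\|Ux-x\|.$$

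Together with (10), this gives

$$V(x)-V(Ux)\ge\tfrac12\|Ux-x\|. \tag{12}$$

So $X$ is closed under elementary steps and averaging, and contains all models.

By (4), (12) and convexity,

$$w_h\ge\lambda(w_{h-1}+l_h/2),\qquad\|y_h-y_0\|\le\lambda(\|y_{h-1}-y_0\|+l_h).$$

These inequalities prove (11).

Let $w(t)=V(x_{\tau_t})-V(x_{new})\ge0$. By (3) and Lemma 4,

$$0\le V(x_T)\le r-\pi_0\underline\alpha\sum_{t\le T}w(t).$$

Thus $w(t)$ is summable. By (11), so is the norm of $\xi_t=\alpha_t(x_{new}-x_{\tau_t})$. Lemma 4 now shows that $x_t$ converges. ∎

### A.4 Proof of Theorem 2

We may assume $\Delta>0$. Let $\phi=\sqrt{8F/\nu}$ and $U=I-\eta\nabla F$. Then $\phi(x_0)=r$, and $\phi$ is weakly convex with modulus $\beta\sqrt{8/\nu}=2\chi/(25r)$.

Take $x$ with $\|x-x_0\|\le5r$ and $0<\phi(x)\le r$, and write $g=\nabla F(x)$. If $\eta\|g\|>r$, then moving a distance $r$ along $-g$ would stay in $B$ and decrease $F$ by at least $r\|g\|/2\ge2F(x)$. This is impossible, so $Ux\in B$.

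Smoothness now gives $F(x)-F(Ux)\ge\eta\|g\|^2/2$. By concavity of the square root and the PL inequality,

$$\phi(x)-\phi(Ux)\ge\sqrt{\frac8\nu}\,\frac{\eta\|g\|^2}{4\sqrt{F(x)}}\ge\|Ux-x\|\ge\frac{\eta\nu}2\phi(x). \tag{13}$$

If $F(x)=0$, then $Ux=x$. So Lemma 5 applies. Also $\eta\nu\le1$, because $0\le F(Ux_0)\le(1-\eta\nu)\Delta$.

**Proof of (5).** Define the convex function

$$Z(x)=\Big(\phi(x)+\chi\frac{\|x-x_0\|^2}{25r}-\chi r\Big)_+ .$$

On $X$ we have $Z\le\phi\le Z+\chi r$. As in (12), the expression in parentheses decreases under $U$ by at least $\frac12\|Ux-x\|\ge\frac{\eta\nu}4\phi(x)$. Therefore

$$Z(Ux)\le(1-\eta\nu/4)Z(x).$$

Induction in (4), with $\lambda\eta=\gamma$, gives $Z(y_h)\le(1-\gamma\nu/4)Z(y_0)$ for all $h\ge1$. By Lemma 3(a), $Z(x_T)\le re^{-\gamma\nu T/(4K')}$, which yields (5).

**Proof of (6).** By (11),

$$\phi(y_0)-\phi(y_{H-1})\le w_{H-1}+\tfrac25\|y_{H-1}-y_0\|\le2w_{H-1}.$$

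Using (4), (12), (13) and $\eta\nu\le1$, we obtain

$$w_H\ge\lambda\Big(w_{H-1}+\frac{\eta\nu}4\phi(y_{H-1})\Big)\ge\frac{\gamma\nu}4\phi(y_0). \tag{14}$$

Apply Lemma 3(b) up to time $T$, with $c=\frac{\gamma\nu}4\min_{t<T}\phi(x_t)$. This gives $0\le r-cT/K'$, which is (6).

Finally, under bounded concurrency, Lemma 5 shows that $x_t$ converges. By (14), $\phi(x_{\tau_t})$ is summable. The limit is therefore a zero of $F$. ∎

### A.5 Proof of Theorem 3

A step on one block can increase the global loss, so $\sqrt F$ no longer satisfies (10). We replace it with the largest total movement of the linearized problem. Finiteness of such quantities is known [21, 22], and we prove the explicit version needed here.

Let $G=\eta J(x_0)J(x_0)^\top$ and $\theta=\gamma\nu$, so that $\theta I\preceq G\preceq I$. Let $E_j$ embed block $j$ into the residual space. The linearized step is

$$A_ju=u-GE_ju_j,$$

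and we call $\|u_j\|$ its *cost*. Let $W(u)$ be the supremum of the total cost over all finite sequences of steps starting at $u$.

**Lemma 6.** *The function $W$ is a norm, $W(u)\le C\|u\|$, and $W(u)\ge\|u_j\|+W(A_ju)$.*

*Proof.* The last inequality follows from the definition. Since $W$ is a supremum of seminorms, only the upper bound remains.

For a set $I$ of blocks, put $Q_I(u)=(u_I^\top G_{II}^{-1}u_I)^{1/2}$. Then $\|u_I\|\le Q_I(u)\le\|u_I\|/\sqrt\theta$. For $j\in I$,

$$Q_I(A_ju)^2=Q_I(u)^2-2\|u_j\|^2+u_j^\top G_{jj}u_j\le Q_I(u)^2-\|u_j\|^2. \tag{15}$$

If steps in $I$ lead from $u$ to $u'$, then $u-u'=Gz$ with $z$ supported on $I$. Hence

$$\|u-u'\|\le(z^\top Gz)^{1/2}=Q_I(u-u')\le2\|u_I\|/\sqrt\theta. \tag{16}$$

Put $q=3/\sqrt\theta$. We show by induction on $m=|I|$ that steps in $I$ cost at most $c_m\|u_I\|$ in total, where

$$c_0=0,\qquad c_m+1=(c_{m-1}+1)\,q^{2m+3}.$$

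Cut a sequence into passes, each ending as soon as every block of $I$ has appeared. Consider a complete pass that starts at $u$ and has largest single cost $a$. Let $I_l$ consist of its first $l$ distinct blocks. Applying (16) just before the first use of the $l$th block gives

$$\|u_{I_l}\|\le a+q\|u_{I_{l-1}}\|.$$

Thus $\|u_I\|\le aq^m/2$. By (15), the pass multiplies $Q_I$ by at most $1-2\theta q^{-2m}$.

Apart from its last step, any pass uses at most $m-1$ blocks. Its cost is therefore at most $(c_{m-1}+1)Q_I(u)$. This also covers a final incomplete pass. Summing the geometric series bounds the total cost by

$$(c_{m-1}+1)\frac{q^{2m}}{2\theta^{3/2}}\|u_I\|\le c_m\|u_I\|.$$

Finally, $c_N\le q^{N^2+4N}\le C$. ∎

**The potential.** We may assume $r>0$. Put $\phi(x)=2W(e(x))/\sqrt L$, so that $\phi(x_0)\le r$. Condition (7) is equivalent to

$$\beta r\le\frac{\sqrt L}{25C}. \tag{17}$$

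The norm $W$ is a supremum of linear functionals of norm at most $C$. So $\phi$ is weakly convex with modulus $2C\beta/\sqrt L\le2/(25r)$.

The elementary steps are $U_jx=x-\eta J(x)^\top E_je_j(x)$. If $\|x-x_0\|\le5r$ and $\phi(x)\le r$, then

$$\|U_jx-x\|\le\|e_j(x)\|/\sqrt L\le r,$$

so $U_jx\in B$. Let $\bar J$ be the average Jacobian along this step. By (17),

$$\|e(U_jx)-A_je(x)\|\le\eta\,\big\|\bar JJ(x)^\top-J(x_0)J(x_0)^\top\big\|\,\|e_j(x)\|\le\frac{12}{25C}\|e_j(x)\|.$$

Lemma 6 gives $W(e(U_jx))\le W(e(x))-\frac12\|e_j(x)\|$, which proves (10). Thus Lemma 5 applies.

**Convergence.** We have $C\ge\sqrt{L/\nu}$. By (17), the least singular value of $J^\top$ on $B$ is at least $\sqrt\nu/2$. Therefore

$$\|U_jx-x\|\ge\tfrac12\eta\sqrt\nu\,\|e_j(x)\|. \tag{18}$$

Let $\Lambda_t=\sum_hl_h$ for the task received in epoch $t$. Its local models are within $\Lambda_t$ of $x_{\tau_t}$, and each of its elementary steps has length at most $N\Lambda_t$.

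Since $H$ is bounded, Lemma 5 gives $\sum_t\Lambda_t<\infty$ and $x_t\to x_\infty$. Every block is used infinitely often, so (18) gives $e(x_\infty)=0$.

**Linear rate.** Below, $c$ and $c'$ are positive constants independent of $t$, which may change between lines. For $t\ge2K$, define

$$\sigma_t=\operatorname{diam}\{x_{t-2K},\dots,x_t\},\qquad S_t=\sum_{u>t}\Lambda_u .$$

First apply (8) to the models, with $t_0=t$. The walk stops in $(t-K,t]$, and stops at $t$ with probability at least $\pi_0$. Hence

$$\sigma_{t+2K}\le(1-\pi_0)\sigma_t+2(S_t-S_{t+2K}). \tag{19}$$

Second, every block was used in one of the last $K$ epochs. By (18) and the Lipschitz continuity of $e$,

$$\|e(x_t)\|\le c\,(\sigma_t+S_{t-K}-S_t). \tag{20}$$

Third, consider the convex function $V_t(x)=\phi(x)+\|x-x_t\|^2/(25r)$. On $X$ it satisfies (12) with $4/25$ in place of $1/2$, because $21r$ replaces $11r$ in the proof. So the task of epoch $u$ decreases $V_t$ by at least $c'\Lambda_u$. On $x_{t-K},\dots,x_t$, its value is at most $c(\|e(x_t)\|+\sigma_t)$. Applying (8) to $V_t$, and then using (20), gives

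$$S_t\le c\,(\sigma_t+S_{t-K}-S_t). \tag{21}$$

Let $b_t=S_t-S_{t+2K}$. Combining (19) with (21) at time $t+2K$ gives $S_t\le c(\sigma_t+b_t)$. Consequently, $\Psi_t=\sigma_t+3S_t$ satisfies

$$\Psi_{t+2K}\le\Psi_t-\pi_0\sigma_t-b_t\le(1-c')\Psi_t .$$

Thus $\sigma_t$ decays geometrically, and so does $\|x_t-x_\infty\|$. ∎

### A.6 Proof of Theorem 4

Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega$ be smooth, equal to $2\pi u^2$ on $[0,3]$, and constant on $[4,\infty)$. Define

$$\Phi(x)=x\,e^{-i\omega(|x|)},\qquad F(x)=\tfrac12|\Phi(x)-3|^2 .$$

The map $\Phi$ is a smooth bijection. Its Jacobian is bounded and has determinant one, so its singular values are bounded below. Hence $F$ is PL and has exactly one stationary point, of modulus $3$.

Outside a compact set, $F$ is quadratic. Its second and fourth derivatives are therefore bounded. Fix a smoothness constant $L\ge4$, and let $T=I-\gamma\nabla F$. In polar coordinates,

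$$F(ue^{i\vartheta})=\tfrac12\big(u^2-6u\cos(\vartheta-\omega(u))+9\big). \tag{22}$$

**Entering the trap.** Begin with $\tau_t=t-1$. The run is then gradient descent with a constant step at most $1/L$, so it approaches the minimizer.

After leaving the origin, its polygonal path has $F<F(0)$. By (22), $\cos(\vartheta-\omega(u))>0$ along the path. Stop once the path reaches radius $5/2$, and consider its last crossing of the annulus $2\le u\le5/2$. There $\omega$ increases by $9\pi/2$, so the continuous argument $\vartheta$ increases by more than $2\pi$.

The path therefore meets every ray from the origin at radius at least $2$. By (1), it lies in the convex hull of $0$ and the results received so far. This polytope contains the disk of radius $2$. Since $0$ is an interior point, the results alone have the same convex hull.

**Staying in the trap.** Let $p_j=\sqrt{j/3}\,e^{2\pi ij/3}$ for $j=1,2,3$, and let $P=\{p_1,p_2,p_3\}$. At these points $\vartheta=\omega(u)$, so (22) gives

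$$Tp_j=\Big(1+\gamma\,\frac{3-|p_j|}{|p_j|}\Big)p_j,\qquad|Tp_j|\le\frac32 .$$

The origin is interior to the triangle $\operatorname{conv}T(P)$, and each $p_j$ lies strictly between the origin and a vertex. Hence $P\subset\operatorname{int}\operatorname{conv}T(P)$.

Choose $\varepsilon>0$ so that, for every $\varepsilon$-copy $P'$ of $P$, the hull of $T(P')$ contains $P$, and both $P'$ and $T(P')$ lie in the disk of radius $2$. Use Lemma 2(a) to visit such a copy. Then apply Lemma 2(b) with $P_k=P$ and $\varepsilon_k=\varepsilon$.

From then on $|x_t|\le2$, so $F(x_t)\ge\frac12$. For mild weights, Lemma 2(c) lets all stages have the same length, and the staleness is bounded. ∎

### A.7 Proof of Theorem 5

Let $\phi=\sqrt{8F/\nu}$ and $b=\beta\sqrt{8/\nu}$, so that $R=1/(2b)$. Inequality (13) now holds everywhere. Since $\rho=0$, summing it along a local run gives

$$\phi(x_{\tau_t})-\phi(x_{new})\ge\max\Big\{\|x_{new}-x_{\tau_t}\|,\ \frac{\gamma\nu}2\phi(x_{\tau_t})\Big\}. \tag{23}$$

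While the anchor is $y$, use the convex function $V(x)=\phi(x)+\frac b2\|x-y\|^2$. Until the next reset, all global and accepted models lie within $R$ of $y$. The quadratic term is $\frac12$-Lipschitz on this ball, so

$$V(x_{\tau_t})-V(x_{new})\ge\tfrac12\big(\phi(x_{\tau_t})-\phi(x_{new})\big). \tag{24}$$

In particular, (3) gives $V(x_t)\le\phi(y)$ throughout this period.

Suppose that $x_{new}$ triggers a reset, and put $u=\|x_{\tau_t}-y\|\le R$. By (23),

$$\phi(x_{new})\le\phi(y)-\frac b2u^2-(R-u)\le\phi(y)-\frac1{8b}.$$

The number of resets is therefore at most $8b\,\phi(x_0)=64\beta\sqrt{F(x_0)}/\nu\le\chi$.

After the last reset, (23) and (24) show that every task decreases $V$ by at least $\frac{\gamma\nu}4\phi(x_{\tau_t})$, and by at least $\frac12\|x_{new}-x_{\tau_t}\|$. Lemma 3(b) gives (6), since $\phi(y)\le\phi(x_0)$.

Under bounded concurrency, Lemma 4 makes these decreases summable, as in the proof of Lemma 5. It follows that $x_t$ converges and that $\phi$ vanishes at the limit. ∎
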